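# Asymptotic normality of the maximum likelihood estimator in misspecified hidden Markov models of infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of hidden Markov models is fitted to a stationary ergodic sequence whose law need not belong to the family. The hidden chain is a dissipative random dynamical system in a Hilbert space, and neither a transition density nor a Doeblin condition is assumed. Under qualitative controllability conditions and a moment condition on the data, we prove that the log-likelihood and all its derivatives in the parameter differ from stationary sums by bounded terms. The limiting criterion is therefore infinitely differentiable. For mixing data, the maximum likelihood estimator is asymptotically normal around a unique nondegenerate maximizer, with sandwich covariance. The results cover the two-dimensional Navier–Stokes equations with four randomly forced modes. For these equations we also prove identifiability and positivity of the Fisher information: one noisy sensor suffices to estimate the viscosity at rate $\sqrt n$, and asymptotic normality persists under small model errors.

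## 1. Introduction

The theory of maximum likelihood in a wrong model has two parts. The estimator approaches the parameter that is closest to the truth in relative entropy, and its fluctuations are Gaussian with a sandwich covariance. For independent observations, both parts are due to Huber [14] and White [27]. For hidden Markov models (HMMs) on a general state space, Douc and Moulines [6] established the first part, for stationary ergodic data, under a local Doeblin condition on the hidden chain.

The purpose of this paper is to establish both parts when the hidden state is infinite-dimensional. This is the situation in data assimilation, where the state is a fluid, a few noisy sensors are read at regular intervals, and model error is unavoidable. The transition laws of such a chain may be mutually singular for different starting points, which rules out Doeblin conditions. They may also be mutually singular for different parameters, in which case there is no complete-data likelihood to differentiate.

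We assume instead that the noise can steer both the system and its linearization to a dense set of states, with no bound on the cost of doing so. For the two-dimensional Navier–Stokes equations these are known properties, at every viscosity and with only four forced modes. We deduce that the maximum likelihood estimator (MLE) of the viscosity, computed from one scalar sensor, is consistent and asymptotically normal, with the inverse Fisher information as its variance. To our knowledge, no such result was available for a nonlinear stochastic partial differential equation observed through finitely many noisy sensors, even in the well-specified case.

Section 2 describes the setting and earlier work. Section 3 states the assumptions and the main results. Section 4 applies them to functional autoregressions and to the Navier–Stokes equations. Section 5 contains the proofs of the main results.

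**Notation.** A kernel $L$ acts on functions by $Lf(x)=\int L(x,\mathrm dx')f(x')$ and on measures by $\chi L(f)=\chi(Lf)$. We write $y_m^n=(y_m,\dots,y_n)$. The Fréchet derivative of order $j$ is $\nabla^j$, and $\partial_\theta^j$ denotes any partial derivative of order $j$ in $\theta$. Weak convergence is denoted by $\rightharpoonup$. The constants $C<\infty$ and $\gamma\in(0,1)$ may change from line to line.

## 2. Problem statement

Let $\mathsf X$ be a separable Hilbert space with norm $|\cdot|$, and let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. The hidden chain is
$$X_{k+1}=S^\theta(X_k,\xi_{k+1}),$$
where the $\xi_k$ are independent copies of a centered Gaussian vector $\xi$ in a separable Banach space $\Xi$, with Cameron–Martin space $\Xi_0$. Its transition kernel is $Q^\theta$. We write $\mathsf E$ and $\|\cdot\|_p$ for expectations and $L^p$ norms with respect to $\xi$.

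The observations take values in a Polish space $\mathsf Y$, and $g^\theta(x,y)$ is the likelihood of $y$ in state $x$. Set
$$L^\theta\langle y\rangle f(x)=g^\theta(x,y)\,Q^\theta f(x),\qquad p^\theta_\chi(y_m^n)=\chi L^\theta\langle y_m\rangle\cdots L^\theta\langle y_n\rangle 1,$$
and $p^\theta_\chi(y_n|y_m^{n-1})=p^\theta_\chi(y_m^n)/p^\theta_\chi(y_m^{n-1})$. The data $(Y_k)_{k\in\mathbb Z}$ are stationary and ergodic under a probability $\mathbb P$, which need not be related to the model. The MLE $\hat\theta_{\chi,n}$ is a measurable maximizer of $\theta\mapsto p^\theta_\chi(Y_0^{n-1})$ over $\Theta$.

In well-specified HMMs, asymptotic normality was proved by Bickel, Ritov and Rydén [3] for finite state spaces, and in [16, 8] for transition densities bounded above and below. Consistency holds much more generally [7]. Under misspecification, limit laws were obtained by Mevel and Finesso [22] and by Pouzo, Psaradakis and Sola [24] for finitely many hidden states. Huang, Li and Yao [13] treat latent Markov models with transition densities under stability conditions. Tadić and Doucet [25] prove analyticity of the limiting criterion under uniform mixing. All these works use transition densities.

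In infinite dimension, Tong and van Handel [26] proved stability of the well-specified filter, including for the Navier–Stokes equations with sufficiently many forced modes. Nersesyan, Peng and Xu [23] proved convergence of the time-homogeneous Feynman–Kac semigroup under degenerate forcing. Neither paper considers estimation. The estimators of a viscosity or diffusivity in [4, 2] use noiseless observations of increasing spatial resolution.

The usual route to a central limit theorem writes the score as a conditional expectation of the complete-data score, which need not exist here. One can differentiate the trajectory with the noise held fixed, but for chaotic dynamics this gives bounds that grow exponentially in time. Our key estimate, Proposition 10, shows that the $j$th derivative of the log-likelihood is nevertheless $O(n^j)$, up to an arbitrarily small power of a factor that measures bursts of large observations. Interpolating between this estimate and the forgetting of the initial distribution shows that all derivatives forget exponentially fast, in every $L^q$.

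Several ingredients come from earlier work. Lemma 6 extends to all orders and exponents the gradient bound of Hairer and Mattingly [11, 12]. Dense range of the linearization was used as a hypothesis for mixing by Kuksin, Nersesyan and Shirikyan [18]. Proposition 9 combines the counting of favorable times in [17, 5, 6] with the lower-function method of Lasota and Yorke [20]. The use of a scale of norms to absorb a loss of derivatives follows Gouëzel and Liverani [9] and Hairer and Majda [10].

## 3. Assumptions and main results

Smoothness on $\Theta$ means smoothness on a neighborhood of $\Theta$. We abbreviate $S=S^\theta(x,\xi)$ and set $M_j=1+\max_{1\le i\le j}\|\nabla^iS\|$, the derivatives being taken in $(\theta,x,\xi)$. The derivative in $\xi$ along $e$ is $\partial_e$.

**(A1)** The map $S$ is $C^\infty$ in $(\theta,x,\xi)$. This map and each of its derivatives are bounded on bounded sets. If $x_n\rightharpoonup x$, then $S^\theta(x_n,\xi)\to S^\theta(x,\xi)$ in norm.

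**(A2)** There is a continuous function $V$ on $\mathsf X$, bounded on bounded sets, with $V(0)=0$ and $V(x)\ge|x|^\varsigma$ for some $\varsigma>0$. There are $\alpha\in(0,1)$ and $\kappa_0>0$ such that, for all $\kappa\in(0,\kappa_0]$ and $j\ge1$,
$$\sup_{\theta,x}\ e^{-\alpha\kappa V(x)}\,\mathsf E\big[e^{\kappa V(S)}M_j^j\big]<\infty .$$

**(A3)** For each $(\theta,x)$:

(i) almost surely, $\{\partial_eS^\theta(x,\xi):e\in\Xi_0\}$ is dense in $\mathsf X$;

(ii) $Q^\theta(x,\cdot)$ charges every nonempty open set.

**(A4)** The function $g$ is positive, measurable, and $C^\infty$ in $(\theta,x)$. There are a measurable function $a:\mathsf Y\to[1,\infty)$ and constants $C_j$, $j\geq1$, such that
$$-a(y)(1+|x|^2)\le\ln g^\theta(x,y)\le a(y),\qquad \|\nabla^j_{\theta,x}\ln g^\theta(x,y)\|\le C_j\,(a(y)+|x|)^{C_j}.$$

The next two assumptions concern the data.

**(A5)** There are $\varepsilon_0,b>0$ such that $\mathbb E\exp\big(\varepsilon_0\sum_{k=0}^{n-1}a(Y_k)\big)\le e^{bn}$ for all $n\ge1$.

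**(A6)** The strong mixing coefficients of $(Y_k)$ satisfy $\alpha_Y(n)=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$.

**Remark 1.** Assumption (A3) is a nonlinear version of the controllability condition used for linear models in [6]. No observability is required. Our assumptions do not contain those of [6], which allow finite state spaces and nondissipative dynamics.

**Remark 2.** Assumption (A5) holds for every stationary sequence such that $a(Y_0)$ is bounded. For Gaussian measurement noise one takes $a(y)=C(1+|y|^2)$, and (A5) then also holds for Gaussian data with bounded spectral density. Proposition 3 gives further examples.

Let $\mathcal M$ be the set of probability measures $\chi$ on $\mathsf X$ such that $\chi(e^{\kappa V})<\infty$ for some $\kappa>0$. It contains all point masses. The norm of $C^j(\Theta)$ is denoted by $\|\cdot\|_{C^j}$.

**Theorem 1.** *Assume (A1)–(A5). There is a random function $\Delta_0\in C^\infty(\Theta)$, depending only on $Y_{-\infty}^0$, with the following properties. Here $\Delta_k$ is its shift by $k$, and $\chi\in\mathcal M$, $j\ge0$ and $q\in[1,\infty)$ are arbitrary.*

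*(i) The variable $\|\Delta_0\|_{C^j}$ belongs to $L^q(\mathbb P)$, and*
$$\mathbb E\big\|\ln p^{\,\cdot}_\chi(Y_0|Y_{-m}^{-1})-\Delta_0\big\|_{C^j}^q\le C\gamma^m,\qquad \mathbb E\sup_n\Big\|\ln p^{\,\cdot}_\chi(Y_0^{n-1})-\sum_{k=0}^{n-1}\Delta_k\Big\|^q_{C^j}<\infty .$$

*(ii) The function $\ell=\mathbb E\Delta_0$ is $C^\infty$, and $n^{-1}\ln p^{\,\cdot}_\chi(Y_0^{n-1})\to\ell$ in $C^j(\Theta)$ almost surely. In particular, the distance from $\hat\theta_{\chi,n}$ to $\Theta^\star=\arg\max\ell$ tends to zero almost surely.*

*(iii) Suppose that $a$ and all the functions $g^\theta(x,\cdot)$ are continuous. On the set of stationary ergodic laws satisfying (A5) with given $(\varepsilon_0,b)$, the map sending the law to $\ell$ is continuous from the weak topology to $C^j(\Theta)$.*

At a critical point $\theta$ of $\ell$, define
$$J(\theta)=-\nabla^2\ell(\theta),\qquad I(\theta)=\lim_{n\to\infty}\sum_{|k|\le n}\mathbb E\big[\nabla\Delta_0(\theta)\,\nabla\Delta_k(\theta)^{\mathsf T}\big].$$

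**Theorem 2.** *Assume (A1)–(A6). Then $I(\theta)$ is well defined at every critical point. If $\Theta^\star$ consists of one interior point $\theta^\star$ and $J(\theta^\star)$ is invertible, then, for every $\chi\in\mathcal M$,*
$$\sqrt n\,(\hat\theta_{\chi,n}-\theta^\star)\ \Longrightarrow\ \mathcal N\big(0,\ J(\theta^\star)^{-1}I(\theta^\star)J(\theta^\star)^{-1}\big).$$

The conditions on $\theta^\star$ are the classical ones for independent data. We verify them for the viscosity in Section 4.3. The next result checks (A5) and (A6) for data generated by a model of the present type, which may differ from the fitted one.

**Proposition 3.** *Assume (A1)–(A3).*

*(i) Each $Q^\theta$ has a unique invariant probability $\pi^\theta$. It belongs to $\mathcal M$, and $\chi(Q^\theta)^n\to\pi^\theta$ weakly for every $\chi\in\mathcal M$.*

*Assume also (A4), that each $g^\theta(x,\cdot)$ is a probability density with respect to a $\sigma$-finite measure $\mu$, and that, for some $\varepsilon>0$,*
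$$\sup_\theta\int e^{\varepsilon a(y)}g^\theta(x,y)\,\mu(\mathrm dy)\le Ce^{CV(x)}.\tag{1}$$

*(ii) The law $\mathbb P^\theta$ of the stationary observation process satisfies (A5), and its strong mixing coefficients decay exponentially.*

*(iii) If the data have law $\mathbb P^{\theta_0}$ with $\theta_0$ interior, then $\nabla\ell(\theta_0)=0$ and $I(\theta_0)=J(\theta_0)$. This matrix is the limiting Fisher information per observation.*

**Remark 3.** Ergodicity of the hidden chain cannot replace (A3)(ii). Take $\mathsf X=\mathbb R$ and $S(x,\xi)=(1+3\psi(x))/(1+e^{-\xi})$, where $\psi$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. This chain is uniformly ergodic. It never leaves $(0,1)$, and from $[2,4]$ it stays in $[2,4]$ with probability $1/2$. Let $g(x,y)\propto e^{-(y-x)^2/2}$, and let the data be a constant $y$ so large that $\inf_{[2,4]}g(\cdot,y)>2\sup_{(0,1)}g(\cdot,y)$. The likelihoods started at $3$ and at $1/2$ then differ by an exponentially growing factor.

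## 4. Applications

### 4.1. Functional autoregressions

Let $\Xi=\mathsf X$, let $\xi$ have full support, and consider
$$X_{k+1}=F^\theta(X_k)+\sigma_\theta\,\xi_{k+1}.$$
Suppose that $\sigma_\theta>0$ and $F$ are smooth, and that each derivative of $F$ grows at most polynomially in $|x|$. Suppose also that $F^\theta$ maps weakly convergent sequences to norm convergent ones with the corresponding limit, and that $|F^\theta(x)|\le c|x|+C$ with $c<1$.

Then (A1) is clear. Fernique's theorem gives (A2) with $V(x)=|x|^2$ and any $\alpha\in(c^2,1)$. Assumption (A3) holds because $\Xi_0$ is dense. If $\dim\mathsf X=\infty$ and $\sigma_\theta\ne\sigma_{\theta'}$, the Feldman–Hájek theorem shows that $Q^\theta(x,\cdot)$ and $Q^{\theta'}(x',\cdot)$ are mutually singular for all $x,x'$.

### 4.2. The Navier–Stokes equations

Let $H^s$ be the Sobolev space of mean-zero functions on $(\mathbb R/2\pi\mathbb Z)^2$, with norm $|w|_s=\|(-\Delta)^{s/2}w\|_{L^2}$. In this subsection $\Delta$ is the Laplacian. Let $\mathcal Kw$ be the divergence-free velocity field with vorticity $w$, and set $B(w,u)=\mathcal Kw\cdot\nabla u$. Consider
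$$\mathrm dw=\big(\nu\Delta w-B(w,w)\big)\mathrm dt+\mathrm d\zeta,\qquad \zeta(t,z)=\sigma\sum_{k\in\mathcal Z}\big(\xi^{k,1}(t)\cos k\!\cdot\! z+\xi^{k,2}(t)\sin k\!\cdot\! z\big),\tag{2}$$
where the $\xi^{k,i}$ are independent Brownian motions. The finite set $\mathcal Z\subset\mathbb Z^2\setminus\{0\}$ contains no pair of opposite vectors. We assume that it generates the group $\mathbb Z^2$ and contains two nonparallel vectors of different lengths. An example is $\{(1,0),(1,1)\}$.

Fix any sampling interval $T>0$, and let $\nu$ and $\sigma$ be smooth positive functions of $\theta$. Take $\mathsf X=H^2$, let $\Xi$ be the Wiener space on $[0,T]$, and let $S^\theta(x,\xi)=w(T)$ for $w(0)=x$.

Besides classical well-posedness and smoothing (see [19], Chapter 2), we use two results. Both hold for all $t>0$ and $x\in H^2$.

* **Mattingly and Pardoux** ([21], Propositions 3.4 and 3.5). Almost surely, the Malliavin covariance operator of $w(t)$ is injective on $H^0$. Equivalently, $\{\partial_ew(t):e\in\Xi_0\}$ is dense in $H^0$. This is stated for $\sigma=1$, and the general case follows by considering $cw(ct)$ with $c=\sigma^{-2/3}$.
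* **Agrachev and Sarychev** ([1], Theorem 4.4; see also [23], Section 1.2). For each smooth target $u$, deterministic Lipschitz paths $\xi$ can make $|w(t)-u|_{-1}$ arbitrarily small.

**Proposition 4.** *The model (2) satisfies (A1)–(A3), with $V(x)=|x|_0^2+|x|_2^\varsigma$ for small enough $\varsigma>0$.*

*Proof.* **Estimates in $H^0$.** Put $N=\int_0^T|w|_1^2\,\mathrm dt$ and $\|u\|_T^2=\sup_{t\le T}|u|_0^2+\int_0^T|u|_1^2\,\mathrm dt$. Recall that $\langle B(w,u),u\rangle=0$ and
$$|B(w,u)|_{-1}\le C\min(|w|_1|u|_0,\,|w|_0|u|_1),\qquad|\langle B(u,w),u\rangle|\le C|w|_1|u|_0^{3/2}|u|_1^{1/2}.$$
The function $v=w-\zeta$ solves $v'=\nu\Delta w-B(w,w)$ pathwise, so that
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|v|_0^2+\nu|v|_1^2\le C\|\xi\|(1+|w|_0)|v|_0 .$$
Thus $\|w\|_T$ is bounded on bounded sets of $(x,\xi)\in H^0\times\Xi$, and
$$\sup_{t\le T}|w|_0\le|x|_0+C\|\xi\|(1+N^{1/2}).\tag{3}$$

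For the linear equation $u'=\nu\Delta u-B(w,u)-B(u,w)+f$, the energy inequality and Gronwall's lemma give a growth factor $\exp(C\int_0^T|w|_1^{4/3}\mathrm dt)$. Hence, for every $\delta>0$,
$$\|u\|_T\le C_\delta e^{\delta N}\big(|u(0)|_0+\|f\|_{L^2(0,T;H^{-1})}\big).$$
By the implicit function theorem in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, the solution $v$ is $C^\infty$ in $(\theta,x,\xi)\in\Theta\times H^0\times\Xi$.

A derivative of $v$ of order $j$ solves the same linear equation. Its forcing is a sum, with bounded coefficients, of three kinds of terms: Laplacians of derivatives of $\zeta$ or of derivatives of $w$ of order less than $j$; terms $B$ pairing $w$ with a derivative of $\zeta$; and terms $B$ pairing derivatives of $w$ of orders $i$ and $j-i$, with $0<i<j$. Induction gives, for all $j\ge1$ and $\delta>0$,
$$\|\nabla^jw\|_T\le C_{j,\delta}(1+\|\xi\|)^je^{\delta N}.\tag{4}$$

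**Smoothing.** For $0\le t_0<t_1\le t\le T$,
$$w(t)=\zeta(t)+e^{\nu(t-t_0)\Delta}(w-\zeta)(t_0)+\int_{t_0}^te^{\nu(t-\tau)\Delta}\big(\nu\Delta\zeta-B(w,w)\big)(\tau)\,\mathrm d\tau .$$
For $s\ge0$, the map $B$ is bounded from $H^s\times H^s$ to $H^{s-5/4}$. The operator $e^{\nu t\Delta}$ and each of its derivatives in $\nu$ have norm $O(t^{-7/8})$ from $H^{s-5/4}$ to $H^{s+1/2}$. The right-hand side therefore defines a smooth map from $\Theta\times\Xi\times C([t_0,T];H^s)$ to $C([t_1,T];H^{s+1/2})$, which is a polynomial of degree two in $(\xi,w)$.

Four applications show that $S$ is smooth from $\Theta\times H^0\times\Xi$ to $H^2$. With (3) and (4), they give
$$|S|_2\le C(1+|x|_0+\|\xi\|+N)^C,\qquad M_j\le C_{j,\delta}(1+|x|_0+\|\xi\|)^{C_j}e^{\delta N}.\tag{5}$$
Since $H^2$ embeds compactly in $H^0$, (A1) follows.

**Moments.** Let $\nu_-=\min_\Theta\nu$ and $\alpha_0=e^{-\nu_-T/2}$. Apply Itô's formula to $c(t)|w(t)|_0^2$, where $c(t)=\kappa e^{-\nu_-(T-t)/2}$. The martingale part $Z$ satisfies $\mathrm d\langle Z\rangle\le Cc^2|w|_0^2\,\mathrm dt$. Since $|w|_0\le|w|_1$, for all small $\kappa$ we obtain
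$$\kappa|w(T)|_0^2+\kappa\alpha_0\nu_-N\le\kappa\alpha_0|x|_0^2+C+Z_T-\tfrac12\langle Z\rangle_T .$$
The exponential of the left-hand side thus has expectation at most $Ce^{\kappa\alpha_0|x|_0^2}$.

By (5), we can choose $\varsigma$ such that $|S|_2^\varsigma\le C(1+|x|_0+\|\xi\|+N^{1/2})$. Then, for every $\delta>0$,
$$e^{\kappa V(S)}M_j^j\le C\exp\big(\kappa|w(T)|_0^2+\delta(N+|x|_0^2+\|\xi\|^2)\big).$$
Take $\delta$ small, and use the Cauchy–Schwarz inequality, Fernique's theorem and the preceding bound with $2\kappa$. This gives (A2) with $\alpha=(1+\alpha_0)/2$.

**Controllability.** Let $\mathcal J_t:H^0\to H^2$ be the derivative of the flow from time $t<T$ to time $T$. If $e$ is constant on $[t,T]$, then $\partial_eS=\mathcal J_t\partial_ew(t)$. By the theorem of Mattingly and Pardoux, almost surely the $H^2$-closure of $\{\partial_eS:e\in\Xi_0\}$ contains the range of $\mathcal J_t$ for every rational $t\in(0,T)$. Since $w\in C([T/2,T];H^2)$, Duhamel's formula for the linear equation gives
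$$|\mathcal J_tu-e^{\nu(T-t)\Delta}u|_2\le C(w)\,(T-t)^{3/8}|u|_2$$
for $t$ near $T$. Hence $\mathcal J_tu\to u$ in $H^2$ as $t\uparrow T$, for every $u\in H^2$. This proves (A3)(i).

Let $\Phi_\tau$ be the unforced flow. For smooth $u$, $\Phi_\tau u\to u$ in $H^2$ as $\tau\downarrow0$. For $\tau>0$, the map $\Phi_\tau$ is continuous from $H^{-1}$ to $H^2$. Use the theorem of Agrachev and Sarychev to bring $w(T-\tau)$ close to $u$, and keep $\xi$ constant afterwards. This shows that $S^\theta(x,\cdot)$ has dense range in $H^2$. This map is continuous and Wiener measure has full support, so (A3)(ii) holds. ∎

Now let the observation equation be $Y_k=\mathcal HX_k+U_k$, where $\mathcal H$ is a bounded linear map from $H^2$ to a Euclidean space. Point values of the velocity and of the vorticity are allowed. The scale matrix of the independent errors $U_k$ is positive definite and smooth in $\theta$.

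For Gaussian errors, (A4) holds with $a(y)=C(1+|y|^2)$, and (1) holds if $\mathcal H$ is bounded on $H^0$. For Student errors with fixed degrees of freedom, both hold with $a(y)=C\ln(e+|y|)$. In either case Theorem 1 applies to all data satisfying (A5).

### 4.3. Estimating the viscosity from one sensor

Take $\theta=\nu\in[\nu_-,\nu_+]\subset(0,\infty)$, with $\sigma$ known. Let $\mathcal H_rx$ be the average of $x$ over the disc of radius $r$ around a fixed point $z_0$. Up to a constant, this is the circulation of the fluid around the disc. The fitted model is $Y_k=\mathcal H_rX_k+U_k$, with centered Gaussian errors of known positive variance.

**Theorem 5.** *There is $r_0>0$ such that the following holds for all $r\in(0,r_0]$, $\nu_0\in(\nu_-,\nu_+)$ and $\chi\in\mathcal M$.*

*(i) If the data have law $\mathbb P^{\nu_0}$, then the Fisher information $J(\nu_0)$ is positive, $\hat\nu_{\chi,n}\to\nu_0$ almost surely, and*
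$$\sqrt n\,(\hat\nu_{\chi,n}-\nu_0)\Longrightarrow\mathcal N\big(0,1/J(\nu_0)\big).$$

*(ii) For each $(\varepsilon_0,b)$ there is a weak neighborhood of $\mathbb P^{\nu_0}$ with the following property. For every stationary ergodic law in it that satisfies (A5) with these constants, $\ell$ has a unique maximizer $\nu^\star$, which is interior, and $J(\nu^\star)>0$. Thus $\hat\nu_{\chi,n}\to\nu^\star$ almost surely, and under (A6),*
$$\sqrt n\,(\hat\nu_{\chi,n}-\nu^\star)\Longrightarrow\mathcal N\big(0,I(\nu^\star)/J(\nu^\star)^2\big).$$

*Proof.* We show that, under $\mathbb P^{\nu_0}$, there is $c>0$ with
$$\ell(\nu_0)-\ell(\nu)\ge c(\nu-\nu_0)^2\qquad\text{for all }\nu\in[\nu_-,\nu_+].\tag{6}$$
Part (i) then follows from Theorems 1 and 2 and Proposition 3. By (6), every function close enough to $\ell$ in $C^2$ has a unique maximizer, which is interior and nondegenerate. Hence (ii) follows from Theorem 1(iii), after decreasing $\varepsilon_0$ and increasing $b$ so that $\mathbb P^{\nu_0}$ also satisfies (A5) with these constants.

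The proof of (6) is a quantitative form of the exponential separation argument of [7]. Set $\mathcal H_0x=x(z_0)$. Consider an auxiliary model with the same hidden chain, parameter $(\nu,\tau,t)\in[\nu_-,\nu_+]\times[-1,1]^2$, observation space $[0,1]$, and
$$\tilde g(x,r)=\mathbb E\exp\big(t\cos(\tau(\mathcal H_rx+U_0))\big).$$
It satisfies (A4) with $a\equiv1$, and $\tilde g$ is continuous in $r$. Its likelihood for the constant data $r,\dots,r$ is the expectation of $\exp(t\sum_{k<n}\cos\tau Y_k)$ in the original model with viscosity $\nu$ and sensor $\mathcal H_r$.

By Theorem 1, the normalized logarithm of this expectation converges in every $C^j$ to a function $\lambda_r(\nu,\tau,t)$, and $r\mapsto\lambda_r$ is continuous into every $C^j$. We have $\lambda_r(\nu,\tau,0)=0$, and Proposition 3(i) gives
$$\psi_r(\nu,\tau):=\partial_t\lambda_r(\nu,\tau,0)=\int\mathbb E\cos\big(\tau(\mathcal H_rx+U_0)\big)\,\pi^\nu(\mathrm dx).$$

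By uniqueness, $\pi^\nu$ is invariant under spatial translations and under the continuous-time dynamics. Apply Itô's formula to $|w|_{-1}^2$. The nonlinear term cancels, so $2\nu\int|x|_0^2\,\pi^\nu(\mathrm dx)$ is a positive constant that depends only on $\sigma$ and $\mathcal Z$. Translation invariance then gives
$$\int x(z_0)^2\,\pi^\nu(\mathrm dx)=c_1/\nu$$
for a constant $c_1>0$. Since $\psi_0$ is jointly smooth, Taylor's formula in $\tau$ yields
$$\partial_\nu\psi_0(\nu,\tau)=\frac{c_1\tau^2}{2\nu^2}+O(|\tau|^3),$$
uniformly in $\nu$. Fix a small $\tau>0$. By continuity in $r$, there are $r_0,c_2>0$ such that $\partial_\nu\psi_r(\cdot,\tau)\ge c_2$ for $r\le r_0$.

Fix $r\in(0,r_0]$. The function $p^\nu_\chi(y_0^{n-1})\exp(t\sum_{k<n}\cos\tau y_k)$, divided by its integral, is a probability density. Its ratio to the true density of the data has expectation one under $\mathbb P^{\nu_0}$. By Fatou's lemma, the exponential growth rate of this ratio is nonpositive:
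$$\ell(\nu)+t\psi_r(\nu_0,\tau)-\lambda_r(\nu,\tau,t)-\ell(\nu_0)\le0 .$$
Moreover $\lambda_r(\nu,\tau,t)\le t\psi_r(\nu,\tau)+Ct^2$ for some $C\ge1$. The choice $t=(\psi_r(\nu_0,\tau)-\psi_r(\nu,\tau))/(2C)$ lies in $[-1,1]$ and gives (6) with $c=c_2^2/(4C)$. ∎

## 5. Proofs of Theorems 1 and 2 and Proposition 3

Assume (A1)–(A4). Fix $\kappa\in(0,\kappa_0/3]$ and $R\ge1$, and put $W=e^{\kappa V}$. Any finitely many elements $\chi$ of $\mathcal M$ satisfy $\chi(W)\le R$ for suitable $\kappa$ and $R$.

Choose a closed ball $\mathsf D$ centered at $0$ and a smooth function $\varphi$ of $|x|^2$ with $0\le\varphi\le1_{\mathsf D}$. We require that $\varphi=1$ on a ball so large that $\chi(\varphi)\ge1/2$ for every probability $\chi$ with $\chi(W)\le R$. Constants may depend on these choices, but never on $\theta$, $x$, the observations or their number. We often omit $\theta$.

By (A2), for all $j,q\ge1$ and $\delta>0$,
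$$\|W(S)\|_3\le CW(x)^\alpha,\qquad\|M_j\|_q\le C_{j,q,\delta}\,e^{\delta V(x)}.\tag{7}$$
Let $\mathcal S$ be the algebra of smooth functions $F$ on $\mathsf X$ such that $e^{-\delta V}\|\nabla^iF\|$ is bounded for all $i\ge0$ and $\delta>0$. It contains $\varphi$ and $g^\theta(\cdot,y)$.

For $F\in\mathcal S$, every derivative of $F(S^\theta(x,\xi))$ is bounded in $L^2$, locally uniformly in $(\theta,x)$. Taylor's formula with integral remainder therefore justifies differentiation under $\mathsf E$. In particular, the kernels $L^\theta\langle y\rangle$ preserve $\mathcal S$, and their products may be differentiated in $\theta$ by the Leibniz rule.

### 5.1. One-step estimates

**Lemma 6.** *Let $j\ge1$, $p\in(1,2]$ and $\delta,\eta>0$. There is $C$ such that, for all $F\in\mathcal S$,*
$$\|\nabla^jQF(x)\|\le e^{\delta V(x)}\Big(\eta\,\|(\nabla^jF)(S)\|_p+C\sum_{i<j}\|(\nabla^iF)(S)\|_p\Big).$$

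*Proof.* For unit vectors $v_1,\dots,v_j$, the chain rule writes $\nabla^jQF(x)[v_1,\dots,v_j]$ as
$$\mathcal T=\mathsf E\,(\nabla^jF)(S)[\nabla_xS\,v_1,\dots,\nabla_xS\,v_j]$$
plus terms involving derivatives of $F$ of lower order. Hölder's inequality and (7) bound the latter terms as required. They also give $|\mathcal T|\le Ce^{\delta V(x)/2}\|(\nabla^jF)(S)\|_p$, which suffices outside a large ball. It remains to prove that, on this ball,
$$|\mathcal T|\le\eta\|(\nabla^jF)(S)\|_p+C\|(\nabla^{j-1}F)(S)\|_p .$$

Suppose that this fails for every $C$. After normalization, there are parameters $\theta_n$, bounded $x_n$, unit vectors $v_{i,n}$ and functions $F_n\in\mathcal S$ such that, with $S_n=S^{\theta_n}(x_n,\xi)$ and $G_n=(\nabla^jF_n)(S_n)$,
$$\|G_n\|_p=1,\qquad\|(\nabla^{j-1}F_n)(S_n)\|_p\to0,\qquad|\mathcal T_n|>\eta .$$
Along a subsequence, $\theta_n\to\theta$, $x_n\rightharpoonup x$ and $v_{i,n}\rightharpoonup v_i$.

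By (A1), the curves $t\mapsto S^{\theta_n}(x_n+tv_{i,n},\xi)$ and $t\mapsto S^{\theta_n}(x_n,\xi+te)$ converge pointwise in norm. For each $\xi$ their second derivatives are bounded on $[0,1]$, uniformly in $n$. Their first derivatives at $0$ therefore converge. By (7),
$$\nabla_xS_n\,v_{i,n}\to\nabla_xS\,v_i,\qquad\partial_eS_n\to\partial_eS\qquad\text{in }L^q\text{ for every }q<\infty.\tag{8}$$

Fix $u_2,\dots,u_j\in\mathsf X$. Let $Z_n$ be the random vector representing the linear form $G_n[\cdot,u_2,\dots,u_j]$, and let $U_n=(\nabla^{j-1}F_n)(S_n)[u_2,\dots,u_j]$. Then $U_n\to0$ in $L^p$ and $\partial_eU_n=\langle Z_n,\partial_eS_n\rangle$.

Let $e\in\Xi_0$, with associated Gaussian variable $\hat e$. Let $\psi$ be a smooth cylindrical function of $\xi$ that is bounded and has bounded derivative. Gaussian integration by parts gives
$$\mathsf E\big[\psi\,\langle Z_n,\partial_eS_n\rangle\big]=\mathsf E\big[U_n(\psi\hat e-\partial_e\psi)\big]\to0 .$$
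The sequence $(Z_n)$ is bounded in the reflexive space of $\mathsf X$-valued $L^p$ variables. By (8), each of its weak limit points $Z$ satisfies $\langle Z,\partial_eS\rangle=0$ almost surely. Letting $e$ range over a countable dense subset of $\Xi_0$, we deduce from (A3)(i) that $Z=0$. Hence $Z_n\rightharpoonup0$.

By multilinearity, $\mathsf E\,G_n[u_1,\dots,u_j]\to0$ whenever the $u_i$ are random vectors taking finitely many values. By density and Hölder's inequality, this extends to all $u_i\in L^{jp/(p-1)}$. Taking $u_i=\nabla_xS\,v_i$ and using (8), we obtain $\mathcal T_n\to0$, a contradiction. ∎

Set
$$\|f\|_W=\sup_{\mathsf X}\frac{|f|+|\nabla f|}W,\qquad[f]=\inf_{\mathsf D}f .$$

**Lemma 7.** *There is $c_0\ge2$ such that, with $A=e^{c_0a(y)}$ and $L=L^\theta\langle y\rangle$, for all $f\in\mathcal S$,*
$$\|Lf\|_W\le A\|f\|_W,\qquad LW\le AW,\qquad[L\varphi]\ge1/A.\tag{9}$$
*Moreover, for every $\eta>0$ there is $C_\eta\ge1$ such that, for all nonnegative $f\in\mathcal S$,*
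$$LW\le\eta AW+C_\eta L\varphi,\qquad\|Lf\|_W\le A\big(\eta\|f\|_W+C_\eta[Lf]\big).\tag{10}$$

*Proof.* Weak compactness of balls, (A1), Fatou's lemma and (A3)(ii) give
$$\inf_{\theta\in\Theta,\ |x|\le r}Q^\theta(x,\mathsf O)>0\tag{11}$$
for every $r$ and every nonempty open set $\mathsf O$. Thus $Q\varphi$ is bounded below on each ball. Since $QW\le CW^\alpha$, it follows that $QW\le\eta W+C_\eta Q\varphi$. By (A4), $g\le e^{a(y)}$ and $[g]\ge e^{-Ca(y)}$. This proves the bounds on $LW$ and $L\varphi$.

Let $3\delta=(1-\alpha)\kappa$, and put $\|f\|'=\sup(|f|+|\nabla f|)W^{-\alpha}e^{-2\delta V}$. By (A4), $\|gf\|_W\le Ce^{2a(y)}\|f\|'$. By Lemma 6 and (7), for each $\eta>0$ there is $C$ such that
$$\|Qf\|'\le\frac\eta2\|f\|_W+C\sup_x\ e^{-\delta V(x)}W(x)^{-\alpha}\|f(S)\|_2.\tag{12}$$
In particular $\|Qf\|'\le C\|f\|_W$, which gives the first bound in (9). For the last bound in (10), it suffices to prove
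$$\|Qf\|'\le\eta\|f\|_W+C_\eta[Qf]\qquad(f\ge0).$$

If this fails, there are $\theta_n$ and $f_n\ge0$ with $\|f_n\|_W=1$, $[Q^{\theta_n}f_n]\to0$ and $\|Q^{\theta_n}f_n\|'>\eta$. The $f_n$ are uniformly Lipschitz on balls, so (11) forces $f_n\to0$ pointwise.

Any bounded sequence $(x_n)$ has a subsequence along which $x_n$ converges weakly and $\theta_n$ converges. Along it, (A1) gives $f_n(S^{\theta_n}(x_n,\xi))\to0$ for each $\xi$. By (7), this convergence also holds in $L^2$. The expression under the supremum in (12) thus tends to zero uniformly on balls. Since it is at most $Ce^{-\delta V(x)}$, the supremum tends to zero. This contradicts $\|Q^{\theta_n}f_n\|'>\eta$. ∎

The constant $c_0$ does not depend on $\eta$. This will allow us to choose $\eta$ according to the average size of the observations.

### 5.2. Forgetting of the initial distribution

Given $y_0^{n-1}$, write $L_k=L^\theta\langle y_k\rangle$, $A_k=e^{c_0a(y_k)}$ and $L_{s,t}=L_s\cdots L_{t-1}$, with $L_{s,s}$ the identity. For nonnegative $f\in\mathcal S$ and for measures $\chi$, define
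$$\rho(f)=\|f\|_W/[f],\qquad\rho^*(\chi)=\chi(W)/\chi(\varphi),$$
with value $\infty$ if the denominator vanishes. Since $f\ge[f]\varphi$, (9) gives $[L_kf]\ge[f]/A_k$ and $\chi L_k\varphi\ge\chi(\varphi)/A_k$. Thus one application of $L_k$ multiplies either ratio by at most $A_k^2$. By (10), we also have
$$\rho(L_kf)\le A_k^2\big(\eta\rho(f)+C_\eta\big),\qquad\rho^*(\chi L_k)\le A_k^2\big(\eta\rho^*(\chi)+C_\eta\big).\tag{13}$$

**Lemma 8.** *Let $\eta\in(0,1/2)$, $K=C_\eta/\eta$ and $B_k\ge1$. If positive numbers $t_k$ satisfy $t_{k+1}\le B_k(\eta t_k+C_\eta)$, then*
$$\#\{1\le k\le n:t_k>K\}\le\frac{\ln^+t_0+\sum_{k<n}\ln B_k}{-\ln(2\eta)},\qquad t_n\le\max(t_0,K)\max_{0\le s\le n}\prod_{k=s}^{n-1}(2\eta B_k).$$

*Proof.* The numbers $z_k=\ln^+(t_k/K)$ satisfy $z_{k+1}\le(z_k+\ln(2\eta B_k))^+$. Iteration gives the second bound. For the first, sum the inequalities $z_{k+1}-z_k\le\ln B_k+1_{\{z_{k+1}>0\}}\ln(2\eta)$. ∎

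**Proposition 9.** *For every $\Lambda\ge1$ there are $C$ and $\gamma<1$ with the following property. Suppose that $\sum_{k<n}a(y_k)\le\Lambda n$, and that $\rho(u)$, $\rho(v)$, $\rho^*(\chi)$ and $\rho^*(\chi')$ are at most $e^{\Lambda n}$. Then*
$$\left|\ln\frac{\chi L_{0,n}u\cdot\chi'L_{0,n}v}{\chi L_{0,n}v\cdot\chi'L_{0,n}u}\right|\le C\gamma^n .$$

*Proof.* By (9), the left-hand side is at most $Cn$, so we may assume $n\ge4$. Let $c_\varphi=2+\|\varphi\|_W$. If $f\ge0$ and $0\le t\le[f]/2$, then
$$f-t\varphi\ge0,\qquad\rho(f-t\varphi)\le c_\varphi\,\rho(f).\tag{14}$$
Put $B_k=c_\varphi A_k^2$, and define
$$s_0=r_n=e^{\Lambda n},\qquad s_{k+1}=B_k(\eta s_k+C_\eta),\qquad r_k=B_k(\eta r_{k+1}+C_\eta).$$
Call $k\in\{1,\dots,n-1\}$ *good* if $s_k\le K$ and $r_k\le K$. By Lemma 8, we can choose $\eta$, depending only on $\Lambda$, so that each of the two conditions fails at most $n/4$ times. There are then at least $n/2-1$ good times.

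Let $\chi_k=\chi L_{0,k}$ and $\chi'_k=\chi'L_{0,k}$. By (13), their ratios $\rho^*$ are at most $s_k$. At a good time, every $f\geq0$ with $\rho(f)\le K$ therefore satisfies
$$K^{-1}\chi_k(W)[f]\le\chi_k(f)\le K\chi_k(W)[f],\tag{15}$$
and the same holds for $\chi'_k$.

Normalize $u$ and $v$ so that $\chi_n(u)=\chi_n(v)=1$. Starting from $u_n=u$ and $v_n=v$, define backwards
$$\tilde u_k=L_ku_{k+1},\quad\tilde v_k=L_kv_{k+1},\qquad u_k=\tilde u_k-t_k\varphi,\quad v_k=\tilde v_k-t_k\varphi,$$
where $t_k=\chi_k(\tilde u_k)/(2K\chi_k(W))$ if $k$ is good, and $t_k=0$ otherwise. The same function is subtracted from both sequences. Hence $\tilde v_k-\tilde u_k=L_{k,n}(v-u)$ and $\chi_k(\tilde u_k)=\chi_k(\tilde v_k)$.

By induction using (13)–(15), all these functions are nonnegative and $\rho(\tilde u_k),\rho(\tilde v_k)\le r_k$. Indeed, at a good time (15) gives $2t_k\le\min([\tilde u_k],[\tilde v_k])$, so (14) applies.

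We always have $\chi_k(\tilde u_k)=\chi_{k+1}(u_{k+1})$, and at a good time
$$\chi_k(u_k)\le\Big(1-\frac1{2K^2}\Big)\chi_k(\tilde u_k).$$
At the first good time $i$, it follows that $\chi_i(\tilde v_i)\le(1-1/(2K^2))^{n/2-2}$. Also $\rho(L_{i,n}u)\le r_i\le K$. Applying (15) to both measures gives
$$\frac{\chi'L_{0,n}v}{\chi'L_{0,n}u}-1\le\frac{\chi'_i(\tilde v_i)}{\chi'_i(L_{i,n}u)}\le K^4\frac{\chi_i(\tilde v_i)}{\chi_i(L_{i,n}u)}\le C\gamma^n .$$
Exchanging $u$ and $v$ completes the proof. ∎

### 5.3. Derivatives of the likelihood

For $\Lambda\ge1$, measure the largest burst in the data by
$$\Gamma=\Gamma(y_0^{n-1})=\max_{0\le s\le t\le n}\ \sum_{k=s}^{t-1}\big(a(y_k)-\Lambda\big).$$

**Proposition 10.** *For all $j\ge1$, $\Lambda\ge1$ and $\varepsilon>0$, there is $C$ such that, for all $n\ge1$, all $y_0^{n-1}$ and all probabilities $\chi$ with $\chi(W)\le R$,*
$$|\partial_\theta^jp^\theta_\chi(y_0^{n-1})|\le Cn^je^{\varepsilon\Gamma}p^\theta_\chi(y_0^{n-1}),\qquad\|\ln p^{\,\cdot}_\chi(y_0^{n-1})\|_{C^j}\le Cn^je^{\varepsilon\Gamma}.$$

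The freedom to take $\varepsilon$ small is essential, because for Gaussian data only small powers of $e^\Gamma$ are integrable. We obtain it by working in norms weighted by the likelihood itself.

*Proof.* Fix $\theta$, and let $\eta=\frac12e^{-2c_0\Lambda}$. For $0\le s\le t\le n$ and $\beta\in(0,1]$,
$$A_k\le Ce^{c_0\Gamma},\qquad\prod_{k=s}^{t-1}\big(\eta A_k^{2\beta}\big)\le2^{-(t-s)}e^{2c_0\beta\Gamma}.\tag{16}$$
Set $m_{s,t}=[L_{s,t}\varphi]$ for $s<t$, and $m_{s,s}=1$. Since $L_{s,t}\varphi\ge m_{s,t}\varphi$,
$$m_{s,k}\,m_{k,t}\le m_{s,t},\qquad m_{k,k+1}\ge1/A_k,\qquad m_{0,n}\le2p^\theta_\chi(y_0^{n-1}).\tag{17}$$

*Step 1: growth of the weight.* For $s<k$, we have $\rho(L_{k-1}\varphi)\le CA_{k-1}^2$ by (9). Lemma 8, (13) and (16) give $\rho(L_{s,k}\varphi)\le Ce^{4c_0\Gamma}$. Therefore $L_{s,k}\varphi\le Ce^{4c_0\Gamma}m_{s,k}W$. Iterating the first inequality in (10), we get
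$$L_{s,t}W\le Ce^{4c_0\Gamma}\sum_{k=s}^t\Big(\prod_{l=k}^{t-1}\eta A_l\Big)m_{s,k}\,W .$$
By (17), $m_{s,k}\le m_{s,t}\prod_{l=k}^{t-1}A_l$. With (16), this yields
$$L_{s,t}W\le Ce^{6c_0\Gamma}m_{s,t}\,W.\tag{18}$$

*Step 2: norms weighted by the likelihood.* Let $\beta\in(0,1/2)$. From now on, the constants $C$ may depend on $\beta$. Put $h_k=L_{k,n}1$ and
$$\omega_k=h_k^{1-\beta}W^\beta,\qquad|F|_{k,i}=\sup_x\ \max_{0\le l\le i}\frac{\|\nabla^lF(x)\|}{\omega_k(x)} .$$
Define $p$ and $\delta$ by $1/p=1-\beta/2$ and $2\delta=(1-\alpha)\beta\kappa$. Hölder's inequality and (7) give
$$\|\omega_{k+1}(S)\|_p\le\|h_{k+1}(S)\|_1^{1-\beta}\,\|W(S)\|_2^\beta\le C\,(Qh_{k+1})^{1-\beta}W^{\alpha\beta}.$$
By (A4), the function $g_k=g^\theta(\cdot,y_k)$ and each of its derivatives in $(\theta,x)$ are bounded by $Cg_k^{1-\beta}A_k^\beta e^{\delta V}$. Moreover,
$$g_k^{1-\beta}(Qh_{k+1})^{1-\beta}W^{\alpha\beta}e^{2\delta V}=\omega_k .$$
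Apply the Leibniz rule to $g_kQF$, and use Lemma 6 with a sufficiently small coefficient for the top derivative. For $i\ge1$, this gives
$$|L_kF|_{k,i}\le A_k^\beta\big(\eta|F|_{k+1,i}+C|F|_{k+1,i-1}\big).\tag{19}$$
The same computation, with the chain rule, Hölder's inequality and (7) in place of Lemma 6, gives
$$|(\partial_\theta^lL_k)F|_{k,i}\le CA_k^\beta|F|_{k+1,i+l}\le Ce^{2c_0\beta\Gamma}m_{k,k+1}^\beta\,|F|_{k+1,i+l}.\tag{20}$$
The last inequality uses (16) and (17).

*Step 3: undifferentiated blocks.* We claim that, for every $i\ge0$,
$$|L_{s,t}F|_{s,i}\le Ce^{(6+2i)c_0\beta\Gamma}\,m_{s,t}^\beta\,|F|_{t,i}.\tag{21}$$
Hölder's inequality gives $L_{s,t}\omega_t\le h_s^{1-\beta}(L_{s,t}W)^\beta$, so the case $i=0$ follows from (18). For $i\ge1$, iteration of (19) gives
$$|L_{s,t}F|_{s,i}\le\Big(\prod_{l=s}^{t-1}\eta A_l^\beta\Big)|F|_{t,i}+C\sum_{k=s+1}^t\Big(\prod_{l=s}^{k-1}\eta A_l^\beta\Big)|L_{k,t}F|_{k,i-1}.$$
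Insert (21) at order $i-1$, and use $m_{k,t}\le m_{s,t}\prod_{l=s}^{k-1}A_l$, which also covers the first term because $m_{t,t}=1$. By (16), the resulting sum is dominated by a geometric series. This proves (21).

*Step 4: conclusion.* The Leibniz rule expands $\partial_\theta^j(L_0\cdots L_{n-1}1)$ into $n^j$ terms. Each term has at most $j$ differentiated factors, of total order $j$, and at most $j+1$ undifferentiated blocks.

Start from $|1|_{n,j}\le1$, and apply (20) and (21) from right to left. By (17), the product of the resulting factors $m_{s,t}^\beta$ is at most $m_{0,n}^\beta$. Hence
$$|\partial_\theta^jh_0|\le Cn^je^{c\beta\Gamma}\,m_{0,n}^\beta\,h_0^{1-\beta}W^\beta,$$
where $c$ depends on $j$ and $c_0$, but not on $\beta$. Integrate against $\chi$, using $\chi(h_0^{1-\beta}W^\beta)\le\chi(h_0)^{1-\beta}R^\beta$ and $m_{0,n}\le2\chi(h_0)$. Choosing $\beta\le\varepsilon/c$ proves the first assertion.

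Apply it with $\varepsilon/j$ in place of $\varepsilon$. The chain rule then bounds the derivatives of $\ln p^\theta_\chi$ of orders $1,\dots,j$. Finally, (A4) and (17) give $|\ln p^\theta_\chi|\le\ln2+c_0(\Lambda n+\Gamma)$. ∎

### 5.4. Limit theorems

*Proof of Theorem 1.* Take $\Lambda=(b+1)/\varepsilon_0$. By (A5) and stationarity,
$$\mathbb P\Big(\sum_{k<n}a(Y_k)>\Lambda n\Big)\le e^{-n},\qquad\mathbb E\,e^{\varepsilon_0\Gamma(Y_0^{n-1})}\le1+\sum_{0\le s<t\le n}e^{-(t-s)}\le1+n.\tag{22}$$
Let $f_m(\theta)=\ln p^\theta_\chi(Y_0|Y_{-m}^{-1})$, which is a difference of two log-likelihoods. Proposition 10 with $\varepsilon=\varepsilon_0/q$ shows that $\mathbb E\|f_m\|^q_{C^j}$ grows at most polynomially in $m$, for all $j$ and $q$.

On the event $\sum_{k=-m-1}^0a(Y_k)\le\Lambda(m+2)$, apply Proposition 9 to the data $Y_{-m}^{-1}$, with
$$u=1,\qquad v=L^\theta\langle Y_0\rangle1,\qquad\chi'=\chi L^\theta\langle Y_{-m-1}\rangle .$$
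Its hypotheses hold with $\Lambda$ replaced by a larger constant independent of $m\ge1$. On this event, therefore, $\|f_{m+1}-f_m\|_{C^0}\le C\gamma^m$. On the complement, use (22), the Cauchy–Schwarz inequality and the polynomial moment bound. We obtain $\mathbb E\|f_{m+1}-f_m\|_{C^0}^q\le C\gamma^m$.

On the convex body $\Theta$ we have the interpolation inequality $\|f\|_{C^j}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^{2j}}^{1/2}$. Another use of the Cauchy–Schwarz inequality gives
$$\mathbb E\|f_{m+1}-f_m\|_{C^j}^q\le C\gamma^m,$$
with $C$ and $\gamma$ depending on $j$ and $q$. Thus $f_m$ converges in each $C^j(\Theta)$, almost surely and exponentially fast in $L^q$. Call the limit $\Delta_0$. Proposition 9, applied with another $\chi'\in\mathcal M$, shows that it does not depend on $\chi$.

The log-likelihood $\ln p^{\,\cdot}_\chi(Y_0^{n-1})$ is the sum over $k<n$ of $f_k$ shifted by $k$. Summing the bounds on $f_k-\Delta_0$ proves (i). The ergodic theorem in the separable Banach space $C^j(\Theta)$ gives (ii).

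For (iii), observe that all the constants above depend on the law of the data only through $(\varepsilon_0,b)$. On the given set of laws, $\mathbb Ef_m$ therefore converges to $\ell$ uniformly, and $\|\ell\|_{C^{j+1}}$ is bounded. For fixed $m$ and $\theta$, the variable $f_m(\theta)$ is a continuous function of finitely many observations and is uniformly bounded in $L^2$. Its expectation is thus weakly continuous in the law, and so is $\ell(\theta)$. The Arzelà–Ascoli theorem upgrades this to continuity in $C^j(\Theta)$. ∎

*Proof of Theorem 2.* We use [15], Theorem 18.6.2. Let $Z$ be a centered function of a stationary sequence $(Y_k)$. Suppose that, for some $\delta>0$,
$$\mathbb E|Z|^{2+\delta}<\infty,\qquad\sum_n\alpha_Y(n)^{\delta/(2+\delta)}<\infty,\qquad\sum_m\big\|Z-\mathbb E[Z|Y_{-m}^m]\big\|_{L^{(2+\delta)/(1+\delta)}}<\infty .$$
Then the autocovariance series of the shifts of $Z$ converges, and their partial sums, divided by $\sqrt n$, converge to the centered normal law with that variance. If the variance is zero, they converge to zero in $L^2$.

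Let $\theta$ be a critical point of $\ell$. By Theorem 1(i) and (A6), these conditions hold for every linear functional of $\nabla\Delta_0(\theta)$ when $\delta$ is large. Hence $I(\theta)$ exists, and Theorem 1(i) gives
$$n^{-1/2}\nabla\ln p^\theta_\chi(Y_0^{n-1})\Longrightarrow\mathcal N(0,I(\theta)).$$

By Theorem 1(ii), $\hat\theta_{\chi,n}\to\theta^\star$ almost surely. For large $n$, the gradient of the log-likelihood therefore vanishes at $\hat\theta_{\chi,n}$, and
$$J_n\sqrt n\,(\hat\theta_{\chi,n}-\theta^\star)=n^{-1/2}\nabla\ln p^{\theta^\star}_\chi(Y_0^{n-1}).$$
Here $J_n$ is the average of $-n^{-1}\nabla^2\ln p^\theta_\chi(Y_0^{n-1})$ over the segment joining $\theta^\star$ to $\hat\theta_{\chi,n}$. Convergence in $C^2(\Theta)$ gives $J_n\to J(\theta^\star)$, and the theorem follows. ∎

*Proof of Proposition 3.* (i) By (7) and Jensen's inequality, there is $C_1$ such that
$$Q^lW\le C_1W^{\alpha^l}\qquad(l\ge1).\tag{23}$$
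Apply Proposition 9 with $g\equiv1$, $u=1$ and $v=2+f$, where $f\in\mathcal S$ satisfies $|f|\le1$ and $|\nabla f|\le1$. It gives $|\chi Q^nf-\chi'Q^nf|\le C\gamma^n$ for any $\chi,\chi'\in\mathcal M$. By finite-dimensional projection and mollification, the same bound holds for the bounded Lipschitz distance.

Taking $\chi=\delta_0$ and $\chi'=\delta_0Q$ shows that $\delta_0Q^n$ converges to a probability $\pi$. This limit is invariant because $Q$ is Feller, and $\pi(W)\le C_1$ by (23). Moreover $\chi Q^n\to\pi$ for every $\chi\in\mathcal M$. Since $\mathcal M$ contains all point masses, $\pi$ is the only invariant probability.

(ii) By Jensen's inequality, after decreasing $\varepsilon$, the right-hand side of (1) can be replaced by $CW^{1-\alpha}$. Since $W^{1-\alpha}QW\le CW$, the model with parameter $\theta$ and initial law $\chi$ satisfies
$$\mathbb E^\theta_\chi\exp\Big(\varepsilon\sum_{k<n}a(Y_k)\Big)\le C^n\chi(W),\tag{24}$$
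uniformly in $\theta$. This proves (A5). Let $\Lambda=(b+1)/\varepsilon_0$ for the corresponding constants, and take $R=eC_1$.

Adjoin to $\mathsf Y$ a symbol $*$ for a missing observation, with $g(\cdot,*)=1$ and $a(*)=1$. Fix $l\ge1$, and let $P_\chi$ be the law of $(Y_l,Y_{l+1},\dots)$ when $X_0$ has law $\chi$. Its first $t$ coordinates have density $p_\chi(*^l,y_1^t)$. The set
$$E=\Big\{y:\ \sum_{i=1}^ta(y_i)\le\Lambda(l+t)\ \text{ for all }t\ge1\Big\}$$
satisfies $P_\pi(E^c)\le e^{-l}$ by (A5). If $\chi(W)\le R$ and $y\in E$, Proposition 9 gives
$$\big|\ln p_\chi(y_t|*^l,y_1^{t-1})-\ln p_\pi(y_t|*^l,y_1^{t-1})\big|\le C\gamma^{l+t}.$$
Summing over $t$, we see that on $E$ all the finite-dimensional likelihood ratios are at least $e^{-C\gamma^l}$. Thus $\|P_\chi-P_\pi\|_{\mathrm{TV}}\le C\gamma^l$.

Given $(X_k,Y_k)_{k\le0}$, the law of $(Y_{2l},Y_{2l+1},\dots)$ is $P_\chi$ with $\chi=\delta_{X_0}Q^l$. By (23), $\chi(W)\le R$ unless $\kappa V(X_0)>\alpha^{-l}$, an event of probability $O(\alpha^l)$. Hence $\alpha_Y(2l)\le C\gamma^l$.

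(iii) Take $\chi=\pi^{\theta_0}$. For fixed $n$, Proposition 10 and (24) give $\sup_\theta\int|\partial_\theta^jp^\theta_\chi|\,\mathrm d\mu^{\otimes n}<\infty$ for $j\le3$. By Taylor's formula, we may therefore differentiate the identity $\int p^\theta_\chi\,\mathrm d\mu^{\otimes n}=1$ twice under the integral. At $\theta_0$, this yields
$$\mathbb E\,\nabla\ln p^{\theta_0}_\chi(Y_0^{n-1})=0,\qquad\operatorname{Var}\nabla\ln p^{\theta_0}_\chi(Y_0^{n-1})=-\mathbb E\,\nabla^2\ln p^{\theta_0}_\chi(Y_0^{n-1}).$$
Divide by $n$ and use Theorem 1(i). The first identity gives $\nabla\ell(\theta_0)=0$. In the second, the left-hand side tends to $I(\theta_0)$ and the right-hand side to $J(\theta_0)$. ∎
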